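# Mean Field Stochastic Games beyond Binary Actions: Multiple Equilibria and Sharp Bounds on Comparative Statics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the mean field game of Huang and Ma when a player chooses among finitely many undominated efforts, each of which resets the state with its own probability. We show that their uniqueness and comparative statics theorems stop at two actions. For every larger menu and every discount factor, there are models with uncountably many stationary equilibria. There are also models in which a higher effort cost divides the equilibrium mean by a factor arbitrarily close to the odds ratio $\kappa$ of the strongest and weakest efforts. For three actions the worst case is determined exactly. It equals $\kappa$ if the ratio of the costs per successful reset is at most $1+1/\kappa$, and otherwise it tends to infinity as the discount factor tends to one.

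## 1 Introduction

In a mean field game, each member of a large population optimizes against an aggregate that the population must reproduce [8, 9]. For Markov decision models with discounted costs, a standard solution concept is the stationary equilibrium [2]. Its use for prediction depends on whether it is unique and whether it moves in a definite direction when a parameter changes.

Huang and Ma [6, 7] settled both questions for a model with two actions. A player's risk level in $[0,1]$ deteriorates under a stochastically monotone kernel unless the player pays to reset it to zero. For a product-form cost with positive externalities, they show that the stationary equilibrium is unique, and that its threshold, mean and value function increase with the effort cost [7, Corollary 1, Theorem 3]. Related threshold equilibria arise in impulse control [4]. The general theorems of Acemoglu and Jensen [1] and of Light and Weintraub [10] rely on monotone closed-loop dynamics, and resetting destroys this monotonicity.

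The argument in [7] has two steps: cheaper effort is used at more states, and more effort lowers the stationary mean. The first property is known as indexability in the theory of restless bandits [14]. Akbarzadeh and Mahajan [3] prove it for two-action bandits with restarts, and for two-action bandits with discount factor below $1/2$. Multi-action versions and sufficient conditions are developed in [5, 13].

We ask how far these results extend beyond binary actions. We keep the assumptions of [7] on the kernel and the risk cost, and allow $m$ efforts, the $j$th of which succeeds with probability $p_j$. This is a classical description of imperfect maintenance [12]. The best response remains a threshold policy, so one might expect the theory to carry over. Its fate is governed by two numbers that compare the strongest effort with the weakest: the ratio $\kappa$ of their odds of success, and the ratio $\rho$ of their costs per success.

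The first contribution is a lower bound. For every menu with at least two undominated efforts and every discount factor, uniqueness can fail, and raising the effort cost can divide the equilibrium mean by any factor below $\kappa$. If the menu contains the sure reset of [7], then $\kappa=\infty$.

The second contribution is a matching upper bound. More effort can multiply the odds $z/(1-z)$ of the stationary mean $z$ by at most $\kappa$. Hence $\kappa$ is the exact worst case for every menu when the discount factor is below an explicit level. For three actions, indexability holds for all data and all discount factors if and only if $\rho\le1+1/\kappa$. Beyond this boundary, sufficiently patient players can have one equilibrium with mean near $0$ and another with mean near $1-1/(\rho-1/\kappa)$.

Section 2 sets up the game and Section 3 treats the best response. Section 4 constructs multiple equilibria. Section 5 gives the sharp comparative statics and a numerical example, and Section 6 concludes. The longer technical proofs are in the appendices.

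## 2 The Markov Decision Process Model

### 2.1 Dynamics and Costs

A representative player has state space $\mathbf S=[0,1]$ and actions $a_0,\dots,a_m$. Under $a_j$ the next state is $0$ with probability $p_j$, and otherwise is drawn from a kernel $Q(\cdot|x)$. Here $0=p_0<p_1<\dots<p_m\le1$. When the population mean is $z$, the one-stage cost is
$$R_1(x)R_2(z)+\gamma k_j,\qquad k_0=0,\quad \gamma>0 .$$
Costs are discounted by $\beta\in(0,1)$. We call $(p_j,k_j)_{1\le j\le m}$ the *menu*. The model of [7] has $m=1$ and $p_1=k_1=1$.

Write $Qf(x)=\int f(y)Q(dy|x)$ and $\mu(f)=\int f\,d\mu$. "Increasing" is meant in the weak sense. We assume throughout:

- **(A1)** $R_1\ge0$ and $R_2>0$ are continuous and strictly increasing.
- **(A2)** $Q([x,1]|x)=1$. If $f$ is continuous, so is $Qf$. If $f$ is strictly increasing, so is $Qf$. For $x<1$, $Q(\cdot|x)$ has a density that is positive on $(x,1)$.
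- **(A3)** The slopes $\ell_j=(k_j-k_{j-1})/(p_j-p_{j-1})$ satisfy $0<\ell_1<\dots<\ell_m$.

Data $(Q,R_1,R_2)$ satisfying (A1)–(A2) are called *admissible*. By (A2), $Q$ also preserves increasing functions. Assumption (A3) only discards efforts that are no cheaper than a mixture of other actions with the same success probability.

Admissible data satisfy assumptions (A2)–(A6) of [7]. Indeed, $\inf_xQ([a,1]|x)=Q([a,1]|0)>0$ for $a<1$. Also, the uncontrolled chain started at $0$ never reaches $1$, so its expected passage time over $a$ tends to infinity as $a\uparrow1$.

Define
$$c_j=\frac{k_j}{p_j},\qquad w_j=\frac{p_j}{1-p_j},\qquad \rho=\frac{c_m}{c_1},\qquad \kappa=\frac{w_m}{w_1},\qquad \alpha=\frac{1-\beta}{\beta}.$$
Note that $c_1=\ell_1$. For $m=1$ we set $\kappa=1$. For $m\ge2$ we have $\rho>1$ and $\kappa\in(1,\infty]$, with the convention $1/\infty=0$.

### 2.2 Stationary Equilibrium

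A *stationary equilibrium* is a solution of
$$v(x)=R_1(x)R_2(z)+\min_j\{\gamma k_j+\beta p_jv(0)+\beta(1-p_j)Qv(x)\},\qquad z=\int x\,\pi(dx),\tag{1}$$
where $\pi$ is the limiting distribution of the state under the minimizing policy. As in [7], ties are resolved in favor of the stronger effort.

An equilibrium is determined by its mean $z$. Let $\mathcal E(\gamma)$ be the set of equilibrium means. For a fixed menu, define the *reversal factor*
$$\mathcal K(\beta)=\sup\{z/z':\ z\in\mathcal E(\gamma),\ z'\in\mathcal E(\gamma'),\ z'>0,\ \gamma\le\gamma'\},$$
where the supremum also runs over all admissible data. The conclusions of [7] on the mean correspond to $\mathcal K(\beta)=1$.

## 3 Best Response

Put $\lambda=R_2(z)/\gamma$ and $V_\lambda=v/\gamma$. The first equation in (1) becomes
$$V_\lambda=\lambda R_1+\beta V_\lambda(0)+\psi(u_\lambda),\qquad u_\lambda=\beta\,(QV_\lambda-V_\lambda(0)),\tag{2}$$
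where $\psi(t)=\min_j\{k_j+(1-p_j)t\}$.

We identify a policy with its reset probability $p(x)$ and write $s=1-p$. Its transition operator is $Pf=pf(0)+s\,Qf$. A *threshold policy* is an increasing right-continuous map $p:\mathbf S\to\{p_0,\dots,p_m\}$. Its thresholds are $\theta_j=\inf\{x:p(x)\ge p_j\}$, with $\theta_j=1^+$ if this set is empty. By Lemma A.1 it has a limiting distribution, whose mean we denote by $z(p)$.

**Lemma 1.** *Equation (2) has a unique bounded measurable solution. The functions $V_\lambda$ and $u_\lambda$ are continuous and strictly increasing in $x$. They are Lipschitz in $\lambda$ for the supremum norm, with a constant independent of $Q$. The best response is the threshold policy*
$$p_\lambda(x)=p_j\quad\text{if }\ \ell_j\le u_\lambda(x)<\ell_{j+1}\qquad(\ell_0=-\infty,\ \ell_{m+1}=\infty).$$

*Proof.* The dynamic programming operator is a $\beta$-contraction, is Lipschitz in $\lambda$, and preserves continuous increasing functions. Strict monotonicity of $V_\lambda$ follows from that of $R_1$, and passes to $u_\lambda$ by (A2). The $j$th term in $\psi(t)$ minus the preceding one is $(p_j-p_{j-1})(\ell_j-t)$, which identifies the minimizer. ∎

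Set $Z(\lambda)=z(p_\lambda)$. Then
$$z\in\mathcal E(\gamma)\iff z=Z\big(R_2(z)/\gamma\big).\tag{3}$$

We introduce a condition on the menu and the discount factor.

- **(C)** Either $(\rho-1)p_m\le\alpha$, or $m=2$ and $(\rho-1-1/\kappa)p_2\le\alpha$.

For any menu, (C) holds when $\beta\le1/\rho$. It holds for every $\beta$ if $m=1$, or if $m=2$ and $\rho\le1+1/\kappa$.

**Theorem 1.** *Under (C), $\lambda'<\lambda$ implies $p_{\lambda'}\le p_\lambda$ on $[0,1)$.*

The proof is in Appendix C. Theorem 3 will show that the constant $1+1/\kappa$ cannot be increased.

## 4 Multiplicity of Stationary Equilibria

The examples are first built on finitely many states. A *finite model* consists of:

- states $0=x_0<\dots<x_n<1$ and costs $0\le r(x_0)<\dots<r(x_n)$;
- an upper triangular stochastic matrix $q$ with positive diagonal and stochastically increasing rows, under which $x_n$ is accessible from $0$.

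Equation (2) with $(q,r)$ in place of $(Q,R_1)$ defines $u_\lambda$ and $p_\lambda$ for this model. We call $\lambda$ *regular* if $u_\lambda$ takes none of the values $\ell_j$ and $u_\lambda(0)<c_1<u_\lambda(x_n)$. The closed-loop chain then has a unique stationary distribution, with mean $Z(\lambda)$.

The next lemma is proved in Appendix B.

**Lemma 2.** *Fix a finite model, a menu, $\beta$, and a continuous strictly increasing extension $R_1$ of $r$. There are kernels $Q_\eta$ satisfying (A2) whose associated quantities satisfy, as $\eta\downarrow0$:*

*i) $u^\eta_\lambda(x_i)\to u_\lambda(x_i)$, uniformly for $\lambda$ in compact sets;*

*ii) $Z^\eta(\lambda)\to Z(\lambda)$ for every regular $\lambda$.*

In the first construction, two routes lead to the worst state. At each stage one route receives the next stronger effort than the other. A weak effort at a mild state sends the player back to $0$, and so diverts it from the better treated route to the worse treated one.

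**Lemma 3.** *Let $m\ge2$, $\beta\in(0,1)$ and $1<K<\kappa$. There exist $Q$ and $R_1$ as in (A1)–(A2), a compact interval $I\subset(0,\infty)$, and interior points $\lambda'<\lambda$ of $I$ such that*
$$\lambda/\lambda'<K,\qquad Z(\lambda)>KZ(\lambda')>0 .$$
*On $I$, the best response has $\theta_1\in(0,1)$ and $Z$ is continuous.*

*Proof.* Take states
$$0<a<b_1<e_1<\dots<b_{m-1}<e_{m-1}<\omega,\qquad b_m=e_m=\omega ,$$
whose positions will be fixed last. The off-diagonal transition probabilities are
$$q(0,a)=\varepsilon,\qquad q(0,b_1)=q(a,e_1)=\varepsilon^2,\qquad q(b_j,b_{j+1})=q(e_j,e_{j+1})=\varepsilon\quad(j<m).$$
Comparing consecutive rows shows that they are stochastically increasing.

*Costs.* Choose $\hat u$ strictly increasing along the states, with $\hat u(0)=0$, $\hat u(a)=\ell_1$, and
$$\hat u(b_j)\in(\ell_j,\ell_{j+1})\quad(j\le m),\qquad \hat u(e_j)\in(\ell_{j+1},\ell_{j+2})\quad(j<m).$$
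The map $t\mapsto t/\beta-\psi(t)$ is strictly increasing and vanishes at $0$. Put $r=\hat u/\beta-\psi(\hat u)$.

For $\varepsilon=0$, equation (2) reads $u_\lambda/\beta-\psi(u_\lambda)=\lambda r$. Thus $u_1=\hat u$, and $u_\lambda(a)$ is strictly increasing in $\lambda$. Choose a compact neighborhood $I$ of $1$ on which the values at $b_j$ and $e_j$ stay in their open intervals. Choose interior points $\lambda'<1<\lambda$ of $I$ with $\lambda/\lambda'<K$.

For small $\varepsilon>0$, continuity gives $u(0)<c_1<u(\omega)$ throughout $I$, and $\lambda,\lambda'$ are regular. Both best responses use $a_0$ at $0$, $a_j$ at $b_j$, and $a_{j+1}$ at $e_j$ for $j<m$. They differ only in that $p_\lambda(a)=p_1$ and $p_{\lambda'}(a)=0$.

*Stationary distributions.* Let $N(x)$ be the expected number of visits to $x$ between two resets. Then $N(0)=1/(\varepsilon+\varepsilon^2)$, and
$$N(y)\,[1-s(y)q(y,y)]=\sum_{x<y}N(x)s(x)q(x,y),\qquad y\ne0 .$$

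Let $\varepsilon\downarrow0$. Under $p_\lambda$, the total mass of $N$ is asymptotic to $1/\varepsilon$, while $N(b_1)\sim\varepsilon/p_1$ and $N(e_1)=O(\varepsilon^2)$. Under $p_{\lambda'}$, the total mass is asymptotic to $N(a)\sim\varepsilon^{-2}$, while $N(e_1)\to1/p_2$ and $N(b_1)=O(\varepsilon)$. Following the two routes to $\omega$ and normalizing, we get respectively
$$\pi(\omega)=\frac{\varepsilon^{m+1}}{p_m}\Big(\prod_{j=1}^{m-1}\frac1{w_j}+o(1)\Big),\qquad \pi'(\omega)=\frac{\varepsilon^{m+1}}{p_m}\Big(\prod_{j=2}^{m}\frac1{w_j}+o(1)\Big).$$
Hence $\pi'(\omega)/\pi(\omega)\to1/\kappa$. Also $\pi'(\omega)>0$, because $p_j<1$ for $j<m$.

Fix $\varepsilon$ with $\pi(\omega)>K\pi'(\omega)$. The positions of the states do not affect the decision problem. Place $\omega$ at $1/2$, and the other states so near $0$ that $Z(\lambda)>KZ(\lambda')>0$. Now take $Q=Q_\eta$ from Lemma 2 with $\eta$ small. Continuity of $Z$ on $I$ follows from Lemma A.2. ∎

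We will use a consequence of (3). Suppose $z=Z(\lambda)$, $z'=Z(\lambda')$ and $1<\lambda/\lambda'<z/z'$. Then there is $c>0$ with
$$\frac{c+z}{c+z'}=\frac{\lambda}{\lambda'},\tag{4}$$
and both $z$ and $z'$ are equilibrium means for $R_2(y)=c+y$ and $\gamma=(c+z)/\lambda$.

**Theorem 2.** *Let $m\ge2$ and $\beta\in(0,1)$.*

*i) For every $K\in(1,\kappa)$ there are admissible data with affine $R_2$, and $\gamma>0$, having two equilibria with $z>Kz'>0$.*

*ii) There are admissible data for which $\mathcal E(1)$ is uncountable and the best response to every $z$ has $\theta_1\in(0,1)$.*

*Proof.* Part i) follows from Lemma 3 and (4).

For ii), take the model of Lemma 3. For $z\in[Z(\lambda'),Z(\lambda)]$, let $\Lambda(z)$ be the least $t\in[\lambda',\lambda]$ with $Z(t)=z$. By the intermediate value theorem $\Lambda$ is strictly increasing, so it has at most countably many discontinuities. Removing a small open cover of them leaves a compact set $C$ of positive measure on which $\Lambda$ is continuous.

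Extend $\Lambda|_C$ linearly across the gaps of $C$, and with a small positive slope beyond its ends. This gives a continuous strictly increasing $R_2:\mathbf S\to I$. By (3), $C\subset\mathcal E(1)$. ∎

When the strong effort is expensive, a second mechanism appears. A player may make the weak effort mainly to avoid paying for the strong one later, and may abandon it when the risk cost rises.

**Theorem 3.** *Let $m=2$, $\rho>1+1/\kappa$, and*
$$0<z_-<z_+<1-\frac1{\rho-1/\kappa}.$$
*There is $\beta_0<1$ such that, for every $\beta\in(\beta_0,1)$, some admissible data with affine $R_2$ and some $\gamma$ have two equilibria with $0<z'<z_-$ and $z>z_+$. The threshold $\theta_1$ is strictly larger at $z$ than at $z'$, so the conclusion of Theorem 1 fails.*

*Proof.* Let $\lambda_0=p_1(\ell_2-c_1)=p_2(\ell_2-c_2)>0$. For $\chi>1$, every $t\in J=(\lambda_0/\chi,\lambda_0)$ satisfies
$$\ell_1<c_1+t/p_1<\ell_2<c_2+\chi t/p_2.\tag{5}$$
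For $\chi/\kappa<\tau<1$, the function
$$A(t)=c_2-\tau c_1+t\,(\chi/w_2-\tau/w_1)$$
is strictly decreasing. Pick $t_*\in J$ and define $\sigma$ by $A(t_*)=(1+\sigma)c_1$. As $\chi\downarrow1$ and $\tau\downarrow1/\kappa$, we have $1+\sigma\to\rho-1/\kappa$. We may therefore fix these parameters so that $\sigma>0$ and $\sigma/(1+\sigma)>z_+$. Choose $\lambda'<t_*<\lambda$ in $J$ with $\lambda/\lambda'<z_+/z_-$.

Take states $0<a<b<e<\omega<1$ with $a\sigma/(1+\sigma)>z_+$. The off-diagonal transition probabilities are
$$q(0,a)=\sigma\varepsilon,\quad q(0,b)=\tau\varepsilon,\quad q(a,e)=q(b,\omega)=\varepsilon,\quad q(e,\omega)=\chi\varepsilon .$$
The rows are stochastically increasing because $\tau<1<\chi$. For now let $r(\omega)=p_2/\varepsilon$, and $r=0$ elsewhere. Consider the policies
$$p=(0,0,p_1,p_2,p_2)\ \text{ at weight }\lambda,\qquad p'=(0,p_1,p_1,p_2,p_2)\ \text{ at weight }\lambda'.$$

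Under either policy, the stationary masses of $b$ and $e$ are $O(\varepsilon)$, and that of $\omega$ is $O(\varepsilon^2)$. Under $p$ we have $\pi(a)=\sigma\pi(0)$, while under $p'$ the mass of $a$ is $O(\varepsilon)$. For small $\varepsilon$, therefore, $z(p)>z_+$ and $0<z(p')<z_-$.

It remains to check optimality. For a policy with effort cost $k(x)$, at weight $t$, consider the linear system
$$W=tr+k+su,\qquad u=\beta\,(qW-W(0)).\tag{6}$$
Suppose that $\beta<1$, and that $\ell_j<u<\ell_{j+1}$ wherever the policy uses $a_j$. Then $W+\beta W(0)/(1-\beta)$ solves (2), so the policy is the best response.

We verify these inequalities at $\beta=1$. With $g=W(0)$ and $h=W-g$, system (6) is the Poisson equation $h+g=tr+k+Ph$, $h(0)=0$. It is nonsingular because $0$ is accessible from every state. Since $g$ is the stationary cost per stage, $u(0)=g=O(\varepsilon)$ for both policies.

As $\varepsilon\downarrow0$, the equations at $\omega$, $b$ and $e$ give $\varepsilon W(\omega)\to t$, $u(\omega)\to\infty$, and
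$$u(b)\to c_1+\frac t{p_1},\quad W(b)\to c_1+\frac t{w_1},\quad u(e)\to c_2+\frac{\chi t}{p_2},\quad W(e)\to c_2+\frac{\chi t}{w_2}.$$
By (5), the required inequalities hold at every state other than $a$. The equations at $0$ and $a$ give
$$\begin{aligned}u(a)-W(a)&=\varepsilon\,[W(e)-\tau W(b)-(1+\sigma)W(a)+(\sigma+\tau)g]\\&=\varepsilon\,[A(t)-(1+\sigma)W(a)+o(1)].\end{aligned}$$
Under $p$ we have $W(a)=u(a)$, so $u(a)\to A(\lambda)/(1+\sigma)<c_1$. Under $p'$ we have $W(a)=c_1+(1-p_1)(u(a)-c_1)$, so
$$p_1\,(u(a)-c_1)/\varepsilon\to A(\lambda')-(1+\sigma)c_1>0 .$$

Fix a small $\varepsilon$. By nonsingularity, the strict inequalities persist when $r$ is perturbed to be strictly increasing and $\beta$ ranges over some interval $(\beta_0,1)$. Thus $\lambda$ and $\lambda'$ are regular, with best responses $p$ and $p'$. Lemma 2 and (4) give the two equilibria. Their first thresholds lie on opposite sides of $a$. ∎

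## 5 Comparative Statics

We first bound the harm that additional effort can do. The proof is in Appendix D.

**Theorem 4.** *Assume $p_m<1$. Let $p,p'$ be threshold policies with $p'\le p$ on $[0,1)$. Then $z=z(p)$ and $z'=z(p')$ satisfy*
$$z(1-z')\le\kappa\,z'(1-z).\tag{7}$$

We can now state the main result.

**Theorem 5.** *Let $m\ge2$.*

*i) For every $\beta\in(0,1)$ and $K\in(1,\kappa)$, there are admissible data with affine $R_2$, and costs $\gamma<\gamma'$, such that $\mathcal E(\gamma)$ and $\mathcal E(\gamma')$ are nonempty and*
$$z>Kz'>0\qquad\text{for all }z\in\mathcal E(\gamma),\ z'\in\mathcal E(\gamma').$$
*In particular, $\mathcal K(\beta)\ge\kappa$.*

*ii) Suppose (C) holds and $p_m<1$. Then (7) holds for all admissible data, all $\gamma\le\gamma'$, and all $z\in\mathcal E(\gamma)$, $z'\in\mathcal E(\gamma')$. Consequently, $\mathcal K(\beta)=\kappa$.*

*iii) Let $m=2$. If $\rho\le1+1/\kappa$, then $\mathcal K(\beta)=\kappa<\infty$ for every $\beta$. If $\rho>1+1/\kappa$, then $\mathcal K(\beta)\to\infty$ as $\beta\uparrow1$.*

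*Proof.* i) In the model of Lemma 3, take $R_2(z)=c+z$, $\gamma=c/\lambda$ and $\gamma'=c/\lambda'$. Then $\mathcal E(\gamma)$ is the fixed point set of $z\mapsto Z(\lambda(1+z/c))$. For large $c$ this is a continuous self-map of $[0,1]$, so it has a fixed point. As $c\to\infty$ the map converges uniformly to the constant $Z(\lambda)$. The same holds for $\lambda'$, and the claim follows.

ii) If $z\le z'$, then (7) is immediate. If $z>z'$, then $R_2(z)/\gamma>R_2(z')/\gamma'$. Theorem 1 orders the two policies, and Theorem 4 gives (7). Since $1-z<1-z'$, we obtain $z\le\kappa z'$.

iii) In the first case $\kappa<\infty$, because $\rho>1$, and part ii) applies. The second case follows from Theorem 3, where $z_-$ may be arbitrarily small. ∎

**Corollary 1.** *Fix a menu and $\beta\in(0,1)$. The game has at most one stationary equilibrium for all admissible data and all $\gamma$ if and only if $m=1$.*

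*Proof.* Necessity follows from Theorem 2. Let $m=1$, so that (C) holds. Two equilibria with $z>z'$ would have policies $p\ge p'$ on $[0,1)$, by Theorem 1. For $p_1<1$ this contradicts Theorem 4 with $\kappa=1$.

For $p_1=1$ we use [7, Lemma 6], which states that the stationary mean is increasing in $\theta_1\in(0,1)$. The mean is $0$ for $\theta_1=0$ and is $1$ for $\theta_1\ge1$, so we again have a contradiction. ∎

**Remark 1.** The ordering of value functions in [7, Theorem 3] also fails for $m\ge2$. In Lemma 3, the difference $V_\lambda-V_{\lambda'}$ is at least $\lambda-\lambda'$ times the discounted $R_1$-cost of $p_\lambda$. It is therefore positive, as well as continuous. Hence $(1+\varepsilon)V_{\lambda'}<V_\lambda$ for small $\varepsilon$.

Replace the right side of (4) by $\lambda/((1+\varepsilon)\lambda')$. Then $z$ is an equilibrium mean at $\gamma=(c+z)/\lambda$, and $z'$ is one at $(1+\varepsilon)\gamma$. The equilibrium with the higher effort cost has a smaller value function at every state.

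### 5.1 Special Case

Multiplicity already occurs for the risk cost and discount factor of [7, Example 2]. This cost is monotone in the sense of Lasry and Lions [9].

**Example 1.** Let $R_1(x)=x$, $R_2(z)=0.2+z$, $\beta=0.9$ and $\gamma=1$. Take the menu
$$(p_1,k_1)=(0.01,\,0.003),\qquad(p_2,k_2)=(1,\,2.2),$$
so that $\ell_1=0.3$ and $\ell_2\approx2.2192$. On the states $(0,\,0.1,\,0.7,\,0.9)$ let
$$q=\begin{pmatrix}0.97&0.02&0.01&0\\0&0.99&0&0.01\\0&0&0.99&0.01\\0&0&0&1\end{pmatrix}.$$
For two policies we compute the stationary mean $z$ and solve (6) with $t=0.2+z$. The last two columns are rounded.

| Policy | Stationary weights | $z$ | $u$ |
|---|---|---|---|
| $(a_0,a_1,a_1,a_2)$ | $(199,\,200,\,100,\,2.97)$ | $0.1846$ | $(0.0262,\,0.3074,\,2.0512,\,2.2679)$ |
| $(a_0,a_0,a_1,a_2)$ | $(199,\,398,\,100,\,4.97)$ | $0.1628$ | $(0.0250,\,0.2988,\,1.9438,\,2.2514)$ |

Each policy is the strict best response to its own mean, and hence to nearby means. By Lemmas 2 and A.2, for small $\eta$ the function $Z^\eta(0.2+z)-z$ is continuous and changes sign on a small interval around each mean. The game with kernel $Q_\eta$ thus has an equilibrium in each interval.

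## 6 Conclusion

Among menus of resetting efforts, only binary action sets guarantee at most one stationary equilibrium. Under (C), the worst reversal of the comparative statics is exactly the odds ratio $\kappa$. For three actions, the reversal is bounded uniformly in the discount factor precisely when $\rho\le1+1/\kappa$.

We have not determined $\mathcal K(\beta)$ at a fixed $\beta$ when (C) fails and $\kappa<\infty$. The exact boundary for indexability with four or more actions also remains open.

## Appendix A: Limiting Distributions

Let $Y_t$ be the uncontrolled chain with kernel $Q$ and $Y_0=0$. For a threshold policy put $S_t=\prod_{i<t}s(Y_i)$.

**Lemma A.1.** *If $\theta_1\ge1$, the state distribution converges weakly to $\delta_1$. If $\theta_1<1$, the closed-loop chain is uniformly ergodic, its stationary distribution does not charge $1$, and*
$$z(p)=\frac{\sum_{t\ge0}E[S_tY_t]}{\sum_{t\ge0}E[S_t]}.\tag{A.1}$$

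*Proof.* Let $\theta_1\ge1$. From $x<1$ the chain is never reset, its path is increasing, and each step exceeds any given $a<1$ with probability at least $Q((a,1]|0)>0$. From $1$ the chain either stays at $1$ or is reset once. This proves the first claim.

Let $\theta_1<1$. From any state, the chain is at $0$ at time $1$ or $2$ with probability at least $p_1Q([\theta_1,1]|0)$. By positivity of the densities, both $P^2(0,\{0\})$ and $P^3(0,\{0\})$ are positive. Hence $\inf_xP^4(x,\{0\})>0$. This Doeblin condition gives geometric convergence in total variation, uniformly in the initial state [11, Ch. 16].

The chain regenerates at resets, and a cycle never visits $1$. Formula (A.1) is the cycle average. ∎

Formula (A.1) also holds in a finite model at a regular weight, since resets are again regeneration times.

Suppose that $p\ge p_1$ on $(b,1]$ and that $\Pr(Y_n>b)\ge\varepsilon_0$ for some $n$. By monotonicity of $Q$, the same probability bound holds from every initial state. The Markov property then gives
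$$E[S_t]\le(1-p_1\varepsilon_0)^{\lfloor t/(n+1)\rfloor}.\tag{A.2}$$

**Lemma A.2.** *$Z$ is continuous at every $\lambda$ with $u_\lambda(0)<c_1<u_\lambda(1)$.*

*Proof.* As $\lambda'\to\lambda$, we have $p_{\lambda'}(x)\to p_\lambda(x)$ except possibly at the finitely many points where $u_\lambda(x)\in\{\ell_1,\dots,\ell_m\}$. None of these points is $0$, and $Y_t$ has a density for $t\ge1$. Thus each term in (A.1) converges. The first thresholds stay below some $b<1$, so (A.2) with $n=1$ bounds the tails uniformly. ∎

## Appendix B: Approximation of Finite Models

*Proof of Lemma 2.* For $x\in[x_i,x_{i+1})$, let the law of $B(x)$ be the linear interpolation of rows $i$ and $i+1$ of $q$. For $x\ge x_n$, let $B(x)=x_n$. Put $X(x)=\max\{x,B(x)\}$, and let $Q^0(\cdot|x)$ be its law. This kernel is weakly continuous and stochastically increasing, and it agrees with $q$ on the grid. Since $q$ has positive diagonal, $\Pr(X(x)=x)>0$.

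Let $\xi$ be independent of $X(x)$, with density $\eta^{-1}(1-t)^{1/\eta-1}$ on $(0,1)$. Define $Q_\eta(\cdot|x)$ as the law of
$$X(x)+(1-X(x))\,\xi .$$
This kernel is weakly continuous and is carried by $[x,1]$. For $x<1$ it has a density that is positive on $(x,1)$. For $x<x'$, a monotone coupling gives $X(x)\le X(x')$, with strict inequality on the event $X(x)=x$. Hence $Q_\eta$ satisfies (A2).

Since $E\xi\to0$, we have $\|Q_\eta f-Q^0f\|_\infty\to0$ for every continuous $f$. The solution $V^0$ of (2) for $Q^0$ is continuous and extends the solution of the finite model. By contraction,
$$\|V^\eta-V^0\|_\infty\le\frac\beta{1-\beta}\,\|(Q_\eta-Q^0)V^0\|_\infty\to0 .$$
So $u^\eta\to u^0$ uniformly in $x$. The common Lipschitz bound in $\lambda$ gives i).

Now let $\lambda$ be regular. For small $\eta$, the best response equals the finite model's action on a fixed neighborhood of each $x_i$. The finite-dimensional laws of $(Y_t)$ converge weakly to those of the finite chain. Therefore each term in (A.1) converges. Since $x_n$ is accessible and effort is made near $x_n$, the bound (A.2) holds with constants independent of small $\eta$. This proves ii). ∎

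## Appendix C: Monotonicity of the Best Response

We split the gain from a reset into a risk part and an effort part, as in the marginal cost and marginal work analysis of restless bandits [13]. The sharp constant comes from the comparison in Step 3.

*Proof of Theorem 1.* Suppose $u_\lambda(\theta)=\ell_j$ with $\theta<1$ and $1\le j\le m$. We will show that
$$\liminf_{\lambda'\to\lambda}\frac{u_{\lambda'}(\theta)-u_\lambda(\theta)}{\lambda'-\lambda}>0.\tag{C.1}$$
It follows that, for each $x<1$, the continuous function $\lambda\mapsto u_\lambda(x)-\ell_j$ is positive just to the right of each of its zeros. Once nonnegative, it therefore stays nonnegative, which proves the theorem.

*Step 1: difference quotients.* Take $\lambda_n\to\lambda$ realizing the lower limit, and put $D_n=(V_{\lambda_n}-V_\lambda)/(\lambda_n-\lambda)$. By (2),
$$D_n=R_1+\beta\,[(1-s_n)D_n(0)+s_nQD_n].$$
Here $s_n(x)$ is the slope of the chord of $\psi$ between $u_\lambda(x)$ and $u_{\lambda_n}(x)$, or $1-p_\lambda(x)$ if these coincide.

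We have $s_n(x)=1-p_\lambda(x)$ for large $n$, except possibly at the at most $m$ points where two actions tie. Along a subsequence, $s_n$ converges everywhere to a function $s$. Put $p=1-s$ and $k=\psi(u_\lambda)-su_\lambda$. Then $(p,k)(x)$ describes the optimal action or, at a tie, a mixture of the two optimal actions.

Let $P$ be the transition operator of $p$. For bounded $f$ define
$$J_f=\sum_{t\ge0}\beta^tP^tf,\qquad d_f=\beta\,(QJ_f-J_f(0)).$$
By dominated convergence, the lower limit in (C.1) equals $d_{R_1}(\theta)$. Moreover $V_\lambda=J_{\lambda R_1+k}$, so $u_\lambda=d_{\lambda R_1+k}$.

*Step 2: two occupation measures.* Define a probability measure $\mu$ by $\mu(f)=(1-\beta)J_f(0)$. From $J_f=f+\beta J_f(0)+sd_f$ we get
$$d_f=\beta Q(f-\mu(f))+\beta Q(sd_f).$$
Define measures by $\nu_0(f)=\beta Qf(\theta)$ and $\nu_{i+1}(f)=\beta\nu_i(s\,Qf)$. Write $\sum_i\nu_i=T\nu$, where $\nu$ is a probability measure. Iterating the last display gives
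$$d_f(\theta)=T\,(\nu-\mu)(f).\tag{C.2}$$
The two measures satisfy
$$\begin{aligned}\mu(f)&=(1-\beta\mu(s))f(0)+\beta\mu(s\,Qf),\\ \nu(f)&=(1-\beta\nu(s))Qf(\theta)+\beta\nu(s\,Qf),\end{aligned}\tag{C.3}$$
and $1/T=\alpha+\nu(p)$. Neither has an atom in $(0,1]$, and $\nu$ is carried by $(\theta,1)$.

It suffices to show $(\nu-\mu)(R_1)>0$. Apply (C.2) to $f=\lambda R_1+k$ and use $\ell_j\ge c_1$ to obtain
$$\lambda(\nu-\mu)(R_1)\ge c_1\alpha-\nu(k-c_1p)+\mu(k).\tag{C.4}$$
We have $\mu(k)>0$. Indeed, either $k(0)>0$, or $p(0)=0$ and $\mu$ charges $(\theta,1]$, where $k\ge k_1$. Also $k-c_1p\le c_1(\rho-1)p_m$. This settles the first alternative in (C).

*Step 3: three actions.* Assume the second alternative in (C), and suppose that $(\nu-\mu)(R_1)\le0$. Define
$$\Delta(a)=(\mu-\nu)(s1_{(a,1]}),\qquad M=\sup_{\theta\le a\le1}\Delta(a)\ge0 .$$
Let $f:\mathbf S\to[0,1]$ be increasing with $f(0)=0$, and put $F=Qf$. By (C.3),
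$$\begin{aligned}(\mu-\nu)(f)&=\beta(\mu-\nu)\big(s\,(F-F(\theta))\big)-(1-\beta\mu(s))F(\theta)\\&\le\beta M-(1-\beta)F(\theta).\end{aligned}\tag{C.5}$$
For the inequality, replace $F-F(\theta)$ by its positive part. This leaves the $\nu$-integral unchanged and cannot decrease the $\mu$-integral. Then integrate over the level sets of the positive part, which are upper intervals contained in $(\theta,1]$.

If $a\ge\theta_2$, then $s=1-p_2$ on $(a,1]$. Taking $f=1_{(a,1]}$ in (C.5) gives $\Delta(a)\le\beta M$.

Now let $\theta\le a<\theta_2$. Put $U=(\theta_2,1]$, which may be empty. By (C.4) and our supposition,
$$(\rho-1)p_2\,\nu(U)\ge\alpha+p_1\,\mu((\theta,1]).$$
Condition (C) says that $(\rho-1)p_2\le\alpha+p_1(1-p_2)/(1-p_1)$. Since $\nu(U)\le1$, it follows that
$$(1-p_2)\,\nu(U)\ge(1-p_1)\,\mu((\theta,1]).$$
As $s\le1-p_1$ on $(\theta,1]$ and $U\subset(a,1]$, we obtain $\Delta(a)\le0$.

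Thus $M\le\beta M$, and so $M=0$. Finally take $f=(R_1-R_1(0))/(R_1(1)-R_1(0))$ in (C.5). Then $F(\theta)>0$, so $(\mu-\nu)(R_1)<0$. This contradicts the supposition. ∎

## Appendix D: Comparison of Limiting Distributions

The solution of the Poisson equation for $p$ need not be monotone. We take a running maximum and compose it with a convex function. The slope of this function increases by the factor $w_j/w_{j-1}$ for each threshold, and these factors multiply to $\kappa$.

*Proof of Theorem 4.* If $p'$ vanishes on $[0,1)$, then $z'=1$ and (7) is trivial. Otherwise both policies have first threshold below $1$. Let $\theta_j$ be the thresholds of $p$, and put $\theta=\theta_1$ and $w=p/(1-p)$.

By uniform ergodicity, there is a bounded $h$ with $h(x)=x-z+Ph(x)$ and $h(0)=0$. Define
$$y(x)=h(x)-x+z,\qquad F(x)=\int\xi\,Q(d\xi|x),\qquad \varphi=F-z .$$
Then $y=s\,Qh$, so
$$(1+w)\,y=Qy+\varphi,\qquad y(0)=z.\tag{D.1}$$
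Let $f(x)=\kappa(1-z)x-z(1-x)$. Since $\varphi=(1-z)F-z(1-F)$ and $0\le F\le1$,
$$\sigma\varphi\le Qf\qquad\text{for all }\sigma\in[1,\kappa].\tag{D.2}$$

*Step 1: the running maximum.* Set $\bar y=0$ on $[0,\theta)$, and
$$\bar y(x)=\max\Big\{0,\ \sup_{\theta\le\xi\le x}y(\xi)\Big\}\qquad(x\ge\theta).$$
Both $\bar y$ and $H=Q\bar y+\varphi$ are increasing. Since $\bar y\ge y$ on $[\theta,1]$ and $Q$ moves only upward, (D.1) gives
$$H(x)\ge H(\xi)\ge(1+w(\xi))\,y(\xi),\qquad\theta\le\xi\le x.\tag{D.3}$$

We claim that $H(\theta)\ge0$. For $\theta=0$ this follows from (D.3) and $y(0)=z$. For $\theta>0$, let $M=\sup_{\xi<\theta}y(\xi)\ge z\ge0$. Then $y\le M+\bar y$ everywhere. For $\xi<\theta$ we have $w(\xi)=0$, so
$$y(\xi)=Qy(\xi)+\varphi(\xi)\le M+H(\xi)\le M+H(\theta).$$
Taking the supremum over $\xi<\theta$ proves the claim.

*Step 2: the convex function.* Let $L_j=\sup\{\bar y(x):x\in\mathbf S,\ x<\theta_j\}$, with $\sup\emptyset=0$. Then $0=L_1\le\dots\le L_m$. For $t\ge0$ put $n(t)=\max\{j:L_j\le t\}$, and define
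$$\Psi(t)=\int_0^t\frac{w_{n(\tau)}}{w_1}\,d\tau .$$
The function $\Psi$ is convex, with slopes in $[1,\kappa]$.

Fix $x\ge\theta$ and let $t=\bar y(x)$. If $p(x)=p_j$, then $L_j\le t$. Hence $w(x)\le w_{n(t)}$.

If $t>0$, let $i=\max\{j:L_j<t\}$. The supremum defining $t$ is approached at points $\xi\ge\theta_i$, where $w(\xi)\ge w_i$. The slopes of $\Psi$ on $[0,t)$ are at most $w_i/w_1$. Using (D.3), we get
$$H(x)\ge(1+w_i)\,t,\qquad\Psi(t)\le t\,w_i/w_1.\tag{D.4}$$
If $t=0$, then (D.4) holds with $i=1$, because $H(x)\ge H(\theta)\ge0$.

Let $\sigma=w_{n(t)}/w_1$, the right derivative of $\Psi$ at $t$. By convexity, (D.4) and (D.2),
$$\begin{aligned}Q[\Psi(\bar y)](x)&\ge\Psi(t)+\sigma\,(Q\bar y(x)-t)\\&\ge\Psi(t)+\sigma w_it-\sigma\varphi(x)\\&\ge(1+w(x))\,\Psi(t)-Qf(x).\end{aligned}\tag{D.5}$$

*Step 3: comparison.* Define $g=y$ on $[0,\theta)$ and $g=\Psi(\bar y)$ on $[\theta,1]$. Then $g\ge y$ everywhere, and
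$$(1+w)\,g\le Q(g+f).$$
This follows from (D.5) on $[\theta,1]$, and from (D.1)–(D.2) on $[0,\theta)$.

On $[0,1)$ we may replace $w$ by $p'/(1-p')$ in this inequality. Indeed, both vanish below $\theta$, while $g\ge0$ and $p'\le p$ on $[\theta,1)$.

Put $G=g+f$, so that $G(0)=g(0)-z\ge0$. With $P'$ the transition operator of $p'$, we obtain
$$G\le f+(1-p')\,QG\le f+P'G\qquad\text{on }[0,1).$$
Integrate against the stationary distribution $\pi'$ of $p'$, which does not charge $1$. This gives
$$0\le\pi'(f)=\kappa(1-z)z'-z(1-z'),$$
which is (7). ∎
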